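# A constant time budget suffices for optimal margin regret in online kernel selection

Claude

*Autonomous unpublished manuscript*

**Abstract**
A learner in online kernel selection competes with the best hypothesis of $K$ kernels, and a time budget allows it only $B$ kernel evaluations per round. The known worst-case regret bounds are linear in the horizon $T$ unless $B$ grows with $T$. We show that for classification a constant $B$ already gives the optimal rate in $T$. We compare the learner's mistakes with the margin errors of the best hypothesis of norm at most $U$. For every $B\ge 2U^2$, the minimax regret is, up to logarithmic factors,
$$\min\left\{T,\;U\sqrt T+U^2\sqrt{KT/B}\right\}.$$
For fixed $U$ this holds for every $B>U^2$, whereas the regret is linear for $B\le U^2-1$. The upper bound covers all bounded losses and adaptive adversaries. Against such adversaries no constant memory budget gives sublinear regret, so the two constraints differ even for one kernel. We count kernel evaluations only; the remaining arithmetic of our algorithm is quasi-polynomial in $T$.

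**Keywords** Online learning · Kernel selection · Computational constraints · Margin errors · Minimax regret

## 1 Introduction

In online kernel selection, a learner is given kernels $\kappa_1,\dots,\kappa_K$ with reproducing kernel Hilbert spaces $\mathcal H_1,\dots,\mathcal H_K$. In round $t$ it receives an instance $\mathbf x_t$, predicts $\hat y_t$, and observes a label $y_t$. It aims to do nearly as well as the best hypothesis of the best kernel. The usual predictors are kernel expansions over past instances, so their cost grows with $t$.

Li and Liao (2022a) proposed to cap either the memory or the time per round. They reduced these caps to a number $B$ of stored examples and a number $B$ of kernel evaluations per round. They asked how the regret depends on $B$, $T$ and $K$, and how the two constraints differ. For the hinge and absolute losses they proved a lower bound of order $\|f\|\max\{\sqrt T,T/\sqrt B\}$ under both constraints, where $f$ is the competitor. Their principal open problem was to determine when a constant budget permits sublinear regret. They also pointed out that their classification experiments count mistakes, which their theory does not address.

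We answer these questions for mistakes. Let $\mathbb H=\bigcup_i\{f\in\mathcal H_i:\|f\|_{\mathcal H_i}\le U\}$. The *margin regret* is
$$
\mathrm{Reg}=\sum_{t=1}^T\mathbb I[y_t\hat y_t\le0]-\inf_{f\in\mathbb H}\sum_{t=1}^T\mathbb I[y_tf(\mathbf x_t)<1].\tag{1}
$$
No assumption is made on the data, and the best competitor may err on a constant fraction of the rounds. Without a budget, the optimal margin regret is about $U\sqrt T$ (Ben-David et al. 2009). The algorithm attaining it uses $Kt$ evaluations in round $t$.

We determine the optimal margin regret under a time budget, simultaneously in $T$, $K$, $B$ and $U$. In particular, for one kernel, $O(U^2)$ evaluations per round attain the unbudgeted rate up to logarithmic factors. This is what the Perceptron spends on *noise-free* data. Table 1 lists the bounds.

The algorithm rests on a balance between cost and variance. If $2^j$ random instances are kept as landmarks, then some sparse expansion over them tracks the competitor in all but about $T/2^j$ rounds. Regret $\sqrt T$ therefore calls for about $\sqrt T$ landmarks, far too many to compare with each instance. We attach to each expansion a ladder of coarser ones and bound its loss by a telescoping sum. The $j$-th term costs about $2^j$ evaluations. For the right ladder it vanishes in all but about $T/2^j$ rounds, so it can be estimated from one round in $2^j$.

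**Table 1** Bounds on the expected margin regret. Constants and logarithmic factors are omitted, and all bounds are capped at $T$.

| Constraint | Budget | Upper bound | Lower bound |
|---|---|---|---|
| Memory | $B\le T$ | $UT/\sqrt B$ | $T/B^3-O(B)$ (adaptive adversary, $U\ge3$) |
| Time | $B\le U^2-1$ | $T$ | $T/U^2$ |
| Time | $B>U^2$, $U$ fixed | $\sqrt T+\sqrt{KT/B}$ | $\sqrt T+\sqrt{KT/B}$ |
| Time | $B\ge2U^2$ | $U\sqrt T+U^2\sqrt{KT/B}$ | $U\sqrt T+U^2\sqrt{KT/B}$ |

### 1.1 Related work

For Lipschitz convex losses, Li and Liao (2022b) obtained regret $\tilde O(U\sqrt{KT}+UT/\sqrt B)$ under a time budget. Li and Liao (2024) showed that little memory suffices when the competitor's loss or a kernel alignment term is sublinear. Budgeted Perceptrons, from the Forgetron (Dekel et al. 2008) to Ahpatron (Liao et al. 2024), bound mistakes by a multiple of the competitor's hinge loss. With a constant budget and a constant noise rate, none of these results bounds (1) by $o(T)$.

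In the batch setting, Cesa-Bianchi et al. (2015) proved that accuracy $\varepsilon$ for the absolute loss can require $\Omega(\varepsilon^{-4})$ kernel entries. Attias et al. (2026) study agnostic online learning with a different limited resource, calls to an offline oracle.

We borrow several ideas.

- Experts indexed by Perceptron update times are due to Ben-David et al. (2009). Balcan et al. (2006) showed that random landmarks nearly preserve a margin. Our treatment of sampling against an adaptive adversary follows Alon et al. (2021).
- The telescoping estimator is a form of multilevel Monte Carlo (Giles 2008), and is related to algorithmic chaining (Cesa-Bianchi et al. 2017). Penalizing an expert for its variance appears in Hazan and Kale (2010).
- For constant $U$, our time lower bound is essentially the limited-advice bound of Seldin et al. (2014). Its dependence on $U$ uses the connection between noisy parities and halfspaces (Kalai et al. 2008; Daniely 2016).
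- Our memory lower bound attacks whatever the learner has just exploited, as do Peng and Rubinstein (2023).

### 1.2 Contributions

- We give an algorithm with margin regret $\tilde O(\sqrt{KT})$ that makes $\lfloor U^2\rfloor+1$ evaluations per round, for any fixed $U$. To our knowledge it is the first to attain $\tilde O(\sqrt T)$ margin regret with a time budget independent of $T$.
- We prove a lower bound that matches our upper bound in all four parameters when $B\ge2U^2$. It holds for i.i.d. data and permits arbitrary dynamic allocation of the budget among kernels.
- We show that neither of the two constraints dominates the other.

## 2 Problem setup

Let $U\ge1$ and $D=\lfloor U^2\rfloor$, and let $B\ge1$ be an integer. We assume $\kappa_i(\mathbf x,\mathbf x)\le1$ for all $i$ and $\mathbf x$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ln(2TKU)$.

Our upper bounds allow any loss $\ell:\mathbb R\times\mathcal Y\to[0,1]$, without convexity or continuity. For $r>0$, define
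$$
\ell^r(z,y)=\sup_{|z'-z|<r}\ell(z',y),\qquad \Phi_T(f)=\sum_{t=1}^T\ell^1(f(\mathbf x_t),y_t),
$$
and let
$$
\mathrm{Reg}=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{f\in\mathbb H}\Phi_T(f).
$$
For the zero-one loss $\ell(z,y)=\mathbb I[yz\le0]$ this is (1). All our lower bounds use that loss. A margin $\gamma$ in place of $1$ amounts to replacing $U$ by $U/\gamma$.

An *adaptive* adversary may choose $(\mathbf x_t,y_t)$ after seeing the earlier predictions. The learner sees the labels, and it accesses instances only through evaluations $\kappa_i(\mathbf x_s,\mathbf x_{s'})$ with $s,s'\le t$. It may choose evaluations adaptively and predict by any rule.

**Definition 1** (Memory budget) The learner keeps at most $B$ instances between rounds. It may evaluate kernels only on these and on the current instance.

**Definition 2** (Time budget) The learner makes at most $B$ kernel evaluations in each round.

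Other storage and computation are unrestricted in both definitions. The questions of Li and Liao (2022a) now take the following form.

**Q1** What is the optimal margin regret under a time budget?

**Q2** Is a time budget equivalent to a memory budget of the same size?

Our algorithms use sparse expansions. A *code* of step $\lambda$ is a set of pairs $(s,\sigma)\in[T]\times\{\pm1\}$, and its *length* is the number of pairs. Together with a kernel $\kappa_i$, it defines in round $t$ the hypothesis
$$h_t=\lambda\sum_{(s,\sigma):\,s<t}\sigma\,\kappa_i(\mathbf x_s,\cdot).$$

**Lemma 1** *Let $\|f\|_{\mathcal H_i}\le U$. Suppose that the pairs of a code have distinct times and that each pair $(s,\sigma)$ satisfies $\sigma(f(\mathbf x_s)-h_s(\mathbf x_s))\ge\lambda$. Then the code has length at most $\lfloor U^2/\lambda^2\rfloor$.*

This is the Perceptron argument: each pair decreases $\|f-h_s\|^2$ by at least $2\lambda^2-\lambda^2$.

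The *greedy code* of $f$ adds a pair, with the appropriate sign, whenever $|f(\mathbf x_s)-h_s(\mathbf x_s)|\ge\lambda$. Lemma 1 bounds its length. In every other round its error is less than $\lambda$.

## 3 Online kernel selection with memory constraints

This section gives the two facts about memory that we need for Q2.

### 3.1 Lower bound

**Theorem 1** *Let $K=1$ and $U\ge3$. There are a kernel and an adaptive adversary such that every learner with memory budget $B$ has*
$$\mathbb E[\mathrm{Reg}]\ge\frac{T}{288B^3}-2B.$$

The kernel is a Gaussian kernel on equidistant points, as in Li and Liao (2022a), but here the competitor's norm does not grow with $B$. Constant memory therefore forces linear regret, and regret $\tilde O(\sqrt T)$ requires $\tilde\Omega(T^{1/6})$ stored instances.

### 3.2 An algorithm for any $K$

Restarting the algorithm of Ben-David et al. (2009) every $B$ rounds gives the following standard bound.

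**Theorem 2** *For $B\le T$, some learner with memory budget $B$ achieves, against every adaptive adversary,*
$$\mathbb E[\mathrm{Reg}]=O\left(T\sqrt{\frac{\ln K+U^2\ln(2B+1)}{B}}\right).$$

## 4 Online kernel selection with time constraints

We first state the lower bound and then construct an algorithm that matches it.

### 4.1 Lower bound

**Theorem 3** *For all $T,K,B,U$, each of the following bounds holds for a suitable choice of $K$ kernels. For every learner with time budget $B$, it is attained by an oblivious adversary.*

*(i) If $B\le U^2-1$, then $\mathbb E[\mathrm{Reg}]\ge T/(2D)$.*

*(ii) With a universal constant $c>0$,*
$$\mathbb E[\mathrm{Reg}]\ge\frac{c}{\ln^3(\mathrm eU)}\min\left\{T,\;U\sqrt T+U^2\sqrt{\frac{KT}{B}}\right\}.$$

Part (i) adapts the example of Dekel et al. (2008). The new content of (ii) is the factor $U^2$. We hide a parity of bias $\varepsilon$ in one kernel. Detecting it takes about $U^2/\varepsilon^2$ instances, and learning anything useful about one instance takes about $U^2$ evaluations. Each kernel thus costs about $U^4/\varepsilon^2$ evaluations to test.

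### 4.2 A nearly optimal algorithm for $B>U^2$

Fix $\beta\in[1/2,1)$ such that
$$b:=B-\lfloor U^2/\beta^2\rfloor\ge1.$$
Such a $\beta$ exists whenever $B>U^2$. Prediction will use at most $B-b$ evaluations per round. The other $b$ are spent auditing past rounds. Set
$$
L=1+\lfloor\log_2T\rfloor,\qquad \alpha=\frac{1-\beta}{12L},\qquad H=\left\lfloor\frac{U^2}{\alpha^2}\right\rfloor,\qquad \Lambda=\ln K+H\ln(2T+1),
$$
$$
A=1+\frac{\Lambda K}{b},\qquad \eta=\frac1L\sqrt{\frac{\Lambda}{AT}},\qquad n_j=L\left\lceil\frac{2^{j+1}K}{b}\right\rceil,\qquad \theta_j=48L\eta n_j.
$$
If $96L^2\eta A>1$, the regret bound below is trivial and we always predict $0$. Otherwise $\theta_0\le1$. We then let $J$ be the largest $j$ with $2^j\le T$ and $\theta_j\le1$. The *levels* are $j=0,\dots,J$, and there are at most $L$ of them.

**Landmarks.** At the end of each round, level $j$ samples that round with probability $2^j/(2T)$, using a fresh coin. Its first $2^j$ sampled rounds are its *landmarks*.

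A *level-$j$ code* is a code whose times are landmarks of level $j$. We specify each time by its rank among these landmarks, so the set of possible codes is fixed before the game. A pair contributes nothing until its landmark has arrived.

**Experts.** An expert is a tuple $e=(i,w_0,\dots,w_J,v)$ consisting of

- a kernel index $i\in[K]$, used by all its codes;
- for each level $j$, a level-$j$ code $w_j$ of step $\alpha$ and length at most $H$;
- a level-$J$ code $v$ of step $\beta$ and length at most $\lfloor U^2/\beta^2\rfloor$.

The expert predicts $v_t(\mathbf x_t)$. The codes $w_j$ serve only to estimate its loss. The set $\mathcal E$ of experts satisfies $\ln|\mathcal E|\le2L\Lambda$.

**Telescoping losses.** Two nearby predictions can have very different losses. We therefore hold a value fixed as long as consecutive levels roughly agree. Let $z_{0,t}=w_{0,t}(\mathbf x_t)$, and for $j\ge1$ let
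$$
z_{j,t}=\begin{cases}z_{j-1,t}&\text{if }|w_{j,t}(\mathbf x_t)-w_{j-1,t}(\mathbf x_t)|<6\alpha,\\ w_{j,t}(\mathbf x_t)&\text{otherwise.}\end{cases}\tag{2}
$$
With $r=(1+\beta)/2$, define $s_{-1,t}=0$ and
$$
s_{j,t}=\ell^r(z_{j,t},y_t)\quad(0\le j<J),\qquad s_{J,t}=\max\{\ell^r(z_{J,t},y_t),\;\ell(v_t(\mathbf x_t),y_t)\}.
$$
The increments $\Delta_{j,t}=s_{j,t}-s_{j-1,t}$ lie in $[-1,1]$. Their sum over $j$ is $s_{J,t}$, which is at least the expert's loss. We regard these quantities as vectors indexed by $\mathcal E$.

**Theorem 4** *Against any adaptive adversary, one can assign in hindsight an expert $e_f$ to each $f\in\mathbb H$ so that, for every level $j$,*
$$
\mathbb E\sup_{f\in\mathbb H}\left[\sum_ts_{J,t}(e_f)-\Phi_T(f)\right]\le\frac{22\Lambda T}{2^J},\qquad
\mathbb E\sup_{f\in\mathbb H}\sum_t|\Delta_{j,t}(e_f)|\le\min\left\{T,\frac{44\Lambda T}{2^j}\right\}.
$$

**Audits.** Level $j$ divides time into consecutive blocks of $n_j$ rounds. Write $I^+$ and $I^{++}$ for the two blocks following a block $I$. Call $I$ *audited* if $I^{++}\subseteq[T]$.

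When an audited block $I$ ends, we draw $\tau_I\in I$ uniformly. During $I^+$ we evaluate all $K$ kernels between $\mathbf x_{\tau_I}$ and the earlier landmarks of levels $0,\dots,j$. This takes fewer than $2^{j+1}K$ evaluations and determines the whole vector $\Delta_{j,\tau_I}$. Level $j$ receives the $b$ spare evaluations in rounds $t\equiv j\pmod L$, so the audit finishes within $I^+$.

In each round of $I^{++}$ we charge the experts the vector $c_{j,\tau_I}$, where
$$c_{j,t}=\Delta_{j,t}+\theta_j|\Delta_{j,t}|.\tag{3}$$
The penalty in (3) pays for both the variance and the delay. We call the procedure MLA (Multi-Level Auditing).

**Algorithm 1** MLA

> Let $\mathbf p_1$ be uniform on $\mathcal E$. For $t=1,\dots,T$:
>
> 1. Draw an expert from $\mathbf p_t$, output its prediction $\hat y_t$, and receive $y_t$.
> 2. Spend up to $b$ evaluations on the pending audit of level $t\bmod L$, if there is one.
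> 3. Let $g_t$ be the sum of $c_{j,\tau_I}$ over all levels $j$ and audited level-$j$ blocks $I$ with $t\in I^{++}$.
> 4. Set $p_{t+1}(e)\propto p_t(e)\exp(-\eta g_t(e))$.
> 5. Toss the landmark coins. Draw $\tau_I$ for each audited block $I$ ending at $t$.

MLA never makes more than $B$ evaluations in a round.

**Theorem 5** *Let $C(e)=\sum_ts_{J,t}(e)+2\sum_j\theta_j\sum_t|\Delta_{j,t}(e)|$. Against any adaptive adversary, MLA satisfies*
$$
\mathbb E\left[\sum_t\ell(\hat y_t,y_t)-\min_{e\in\mathcal E}C(e)\right]\le\frac{2\ln|\mathcal E|+1}{\eta}+4\eta L^2T.
$$

Only the competitor's increments enter this bound, and Theorem 4 says that they are sparse. This gives the main result.

**Theorem 6** *For every loss with values in $[0,1]$, all kernels, and every adaptive adversary, MLA satisfies*
$$
\mathbb E[\mathrm{Reg}]=O\left(L^2\sqrt{\Lambda T}+L^2\Lambda\sqrt{KT/b}\right).\tag{4}
$$
*Consequently, for the zero-one loss and every time budget $B\ge2U^2$, the minimax expected margin regret over worst-case kernels is*
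$$
\tilde\Theta\left(\min\left\{T,\;U\sqrt T+U^2\sqrt{KT/B}\right\}\right).
$$
*The same holds for every $B>U^2$ if the constants may depend on $U$.*

**Remark 1** Theorem 6 answers Q1. It also shows that a budget of order $KU^2$ recovers the unbudgeted rate $U\sqrt T$. Up to logarithmic factors this budget is necessary, whenever that rate is well below $T$.

**Remark 2** The answer to Q2 is negative in both directions. For $K=1$ and $U=3$, ten evaluations per round give regret $\tilde O(\sqrt T)$, while any constant memory gives $\Omega(T)$. For $K=BT$ and fixed $U$, a time budget $B$ gives regret $\Omega(T)$, while a memory budget $B\le T$ gives $\tilde O(T/\sqrt B)$.

**Remark 3** Theorem 6 supplies a sufficient condition of the kind sought by Li and Liao (2022a). Let $m(f)$ count the rounds with $|f(\mathbf x_t)|<1$. Run MLA with the zero-one loss and output $\operatorname{sign}(\hat y_t)$. The hinge loss of this output is at most $2\ell(\hat y_t,y_t)$. Outside those $m(f)$ rounds, the hinge loss of $f$ is at least $2\ell^1(f(\mathbf x_t),y_t)$. The ordinary hinge regret against $f$ is therefore at most $2\mathrm{Reg}+2m(f)$. A constant time budget thus suffices whenever $m(f)=o(T)$, however noisy the labels are.

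**Remark 4** For i.i.d. data, take $B=\lceil2KU^2\rceil$ and $T=\tilde O(U^2/\varepsilon^2)$, and return the hypothesis of a random round. It has $O(U^2)$ support vectors. Its expected error exceeds the best margin error by at most $\varepsilon$. Training uses $\tilde O(KU^4/\varepsilon^2)$ evaluations, which is linear in the sample size.

## 5 Conclusion and discussion

For margin regret, the number of kernel evaluations needed per round does not grow with the horizon. Once the budget exceeds $U^2$, the optimal regret grows like $\sqrt T$, and further budget only reduces the cost of selecting among kernels. Memory behaves differently against adaptive adversaries, where no constant budget suffices.

Three limitations remain. First, for $\beta=5/6$, MLA maintains $K\exp(O(U^2L^4))$ weights. Theorem 6 is thus a statement about kernel evaluations, and MLA is not a practical algorithm. There is cryptographic evidence against running time polynomial in $U$ even without a budget (Shalev-Shwartz et al. 2010). Second, the lower bounds do not apply to learners that read the coordinates of the instances. Third, we do not determine the rate at the single value $B=\lfloor U^2\rfloor$, and we have not optimized the logarithmic factors.

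## Appendix

### Proof of Theorem 1

Let $\kappa(\mathbf x,\mathbf x')=\frac13+\frac23\mathbb I[\mathbf x=\mathbf x']$, with feature map $(\sqrt{1/3},\sqrt{2/3}\,\mathbf e_{\mathbf x})$. The vector $(-\sqrt3,\sqrt6\,\mathbf e_a)$ has norm $3$. It represents the function $f_a$ that equals $1$ at $a$ and $-1$ elsewhere.

Fix $2B$ points, called *items*, one of which is *active*. Put $\pi=1/(72B^2)$. Labels are independent with $\mathbb P[y_t=1]=1/3$. Each positive round is independently *marked* with probability $3\pi$. In a marked round the instance is the active item. In any other round it is a fresh point, distinct from the items and from all earlier instances.

A *phase* ends when the learner predicts $\hat y_t>0$ in a marked round. The next item in cyclic order then becomes active.

Let $Y$ count the positive labels, and let $G=\sum_ty_t\mathbb I[\hat y_t>0]$. The learner makes at least $Y-G$ mistakes. For the most frequent item $a$, the expected number of margin errors of $f_a$ is at most $\mathbb EY-\pi T/(2B)$. Hence
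$$\mathbb E[\mathrm{Reg}]\ge\frac{\pi T}{2B}-\mathbb EG.\tag{5}$$

Let $\psi_t$ indicate that the learner would predict positively in round $t$ if $\mathbf x_t$ differed from all stored instances. It is determined by the past and the learner's random seed. Put $\Gamma=\mathbb E\sum_t\psi_t$. Unmarked rounds contribute $(\frac13-\pi-\frac23)\Gamma$ to $\mathbb EG$. Marked rounds contribute $\mathbb EP$, where $P$ is the number of completed phases. Thus $\mathbb EG\le\mathbb EP-\Gamma/3$.

Call a phase *cold* if its item is not stored when the phase starts. In a cycle of $2B$ phases, an item that is not stored at the start of the cycle cannot be stored before its own phase. At least $B$ phases of the cycle are therefore cold. So $P\le2P_{\rm cold}+2B$, where $P_{\rm cold}$ counts completed cold phases.

The *decisive* round of a cold phase is its first marked round $t$ in which $\psi_t=1$ or the active item is stored. Every completed cold phase has one. The expected number of decisive rounds with $\psi_t=1$ is at most $\pi\Gamma$.

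To count the others, condition on the seed, on all labels, and on the history at the start of a cold phase. Before the decisive round, the learner sees exactly what it would see if all new instances were fresh. Consider that fictitious run, which is now deterministic. Let $\psi'_t$ be its indicator, and let $S_t$ be the set of rounds since the start of the phase whose instances it holds on entering round $t$.

Let $E_t$ be the event that no decisive round precedes $t$. It says that no earlier marked round $t'$ of the phase has $\psi'_{t'}=1$ or a marked element in $S_{t'}$. This event is decreasing in each of the independent marks. Since $|S_t|\le B$,
$$\mathbb P[E_t,\ t\text{ is marked, and some }s\in S_t\text{ is marked}]\le B(3\pi)^2\,\mathbb P[E_t].$$
On $E_t$, round $t$ belongs to the phase under consideration. Summing over rounds and phases therefore gives at most $9B\pi^2T$.

It follows that $\mathbb EP\le2\pi\Gamma+18B\pi^2T+2B$. As $2\pi\le1/3$, we obtain $\mathbb EG\le\pi T/(4B)+2B$. Substituting into (5) proves the theorem. □

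### Proof of Theorem 2

The claim is trivial if $D>B$. Otherwise, split time into at most $2T/B$ blocks of at most $B$ rounds, and store the current block. Within a block, run exponential weights over all kernels and all codes of step $1$ and length at most $D$. There are $N\le K(2B+1)^D$ such experts.

The weighted average loss exceeds that of the best expert by at most $\sqrt{(B/2)\ln N}$ on every sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). The greedy code of $f$ has loss at most $\ell^1(f(\mathbf x_t),y_t)$ in all but $D\le\sqrt{DB}$ rounds of the block. Summing over blocks proves the claim. □

### Proof of Theorem 3

**Part (i).** Let every kernel be the linear kernel on $\mathbb R^D$. Let $\mathbf x_t=y_t\mathbf e_{a_t}$, with $a_t\in[D]$ and $y_t\in\{\pm1\}$ independent and uniform. The all-ones vector has norm at most $U$ and no margin errors.

Fix the past and the learner's seed. Follow the learner in round $t$ along the path on which every evaluation between $\mathbf x_t$ and a past instance returns $0$. These past instances cover at most $B\le D-1$ coordinates. With probability at least $1/D$, the coordinate $a_t$ is not among them. The learner then follows this path and errs with probability at least $1/2$.

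**Part (ii).** Let $k$ be the largest odd integer with $k^22^{k-1}\le U^2$, and let $n=2^{k-1}$. Then
$$k^2n\le U^2\le36k^2n,\qquad k=O(\ln(\mathrm eU)).$$

*Step 1: few kernels.* Use the linear kernel and $m=\min\{D,T\}$ orthonormal points. Present each point at least $\lfloor T/m\rfloor$ times, with independent uniform labels. Every learner makes at least $T/2$ mistakes in expectation. A competitor of norm $\sqrt m$ can take the majority label on every point. By Khintchine's inequality,
$$\mathbb E[\mathrm{Reg}]\ge\frac m2\sqrt{\frac{\lfloor T/m\rfloor}{2}}\ge\frac{\sqrt{mT}}4.$$
If $Kn<2^{12}k^3B$, then $U^2\sqrt{KT/B}\le384k^{5/2}U\sqrt T$, and (ii) follows. From now on assume
$$Kn\ge2^{12}k^3B.\tag{6}$$
In this case $U^2\sqrt{KT/B}\ge U\sqrt T$.

*Step 2: the distributions.* An instance has $K$ components, each of the form $(a,\sigma)\in[n]^k\times\{\pm1\}^k$. The kernel $\kappa_i$ reads the $i$-th components of its arguments:
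$$\kappa_i(\mathbf x,\mathbf x')=\frac1k\sum_{h=1}^k\sigma_h\sigma'_h\,\mathbb I[a_h=a'_h].$$
Under $\mathbb P_0$, all components and labels are independent and uniform. Fix an index $i$ whose kernel is evaluated at most $BT/K$ times in $\mathbb P_0$-expectation. Write $(a_t,\sigma_t)$ for the $i$-th component of $\mathbf x_t$.

A *query* is an evaluation of $\kappa_i$ on two different rounds. Let $N$ be the total number of queries. Put
$$Q_0=\frac{64kBT}{K},\qquad Q=\lfloor Q_0\rfloor,\qquad\varepsilon=\min\left\{1,\frac{n}{2^9\sqrt{Q_0}}\right\}.$$
Then $Q\varepsilon^2\le2^{-18}n^2$, and Markov's inequality gives $\mathbb P_0[N>Q]\le1/(64k)$.

For $\omega\in\{\pm1\}^{k\times n}$, define $\chi_\omega(a)=\prod_h\omega_{h,a_h}$ and $\xi_t=y_t\prod_h\sigma_{t,h}$. Under $\mathbb P_\omega$ the rounds are i.i.d., each with density $1+\varepsilon\xi_t\chi_\omega(a_t)$ relative to $\mathbb P_0$. We write $\operatorname{avg}_\omega$ for the uniform average over $\omega$.

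The function $f_\omega(\mathbf x)=\sum_h\sigma_h\omega_{h,a_h}$ has squared norm at most $k^2n\le U^2$ in $\mathcal H_i$. Its values are odd integers, so its margin errors are exactly its sign errors. The correlation between the majority and the parity of $k$ uniform signs has absolute value
$$2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}}.$$
To see the formula, average over the last sign: only ties among the first $k-1$ signs contribute, and all ties have the same parity. Comparing with the better of $\pm f_\omega$ gives
$$
\mathbb E_\omega[\mathrm{Reg}]\ge\frac12\left(\frac{\varepsilon T}{\sqrt{2k}}-\sum_t\mathbb E_\omega[y_t\operatorname{sign}\hat y_t]\right).\tag{7}
$$

*Step 3: what the queries reveal.* A query on rounds $s,t$ *collides* if $a_{s,h}=a_{t,h}$ for some $h$. Every round is initially *closed*. It becomes *open* when it takes part in a colliding query or in its $\lceil n/2\rceil$-th query.

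The *record* $R_q$ consists of

- the learner's seed, all $T$ labels, and all components other than the $i$-th;
- the first $q$ queries, and whether each collided;
- the pairs $(a_s,\sigma_s)$ of the rounds opened by these queries.

If fewer than $q$ queries are made, the record stops changing. A query that does not collide returns $0$, and a colliding query has both rounds open. So $R_q$ determines the first $q$ answers and the next query. In particular, $R_Q$ determines whether $N>Q$.

The only constraints that a record places on closed rounds are that their queries did not collide. Under $\mathbb P_0$, the signs $\sigma_s$ of closed rounds are therefore independent and uniform, given the record and all the $a_t$. Their indices $a_s$ are uniform subject to the constraints. The statement about indices also holds under $\mathbb P_\omega$, because averaging over $\sigma_s$ removes the density factor of a closed round.

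A closed round has taken part in at most $n/2$ queries. Given the record and the indices of all other rounds, its coordinates $a_{s,h}$ are thus independent and uniform on sets of size at least $n/2$. This has two consequences under $\mathbb P_0$ and every $\mathbb P_\omega$.

(a) Given the record, a query involving a closed round collides with probability at most $2k/n$.

(b) Given the record and the other indices, $a_s$ has density at most $2^k$ relative to the uniform law on $[n]^k$.

Among the first $Q$ queries, non-colliding ones open at most $4Q/n$ rounds. By (a), colliding ones open at most $4kQ/n$ rounds in expectation.

Suppose round $t$ is closed when $\hat y_t$ is output. Flipping $y_t$ and $\sigma_{t,1}$ together preserves $\mathbb P_\omega$, this event, and $\hat y_t$. So this event contributes $0$ to $\mathbb E_\omega[y_t\operatorname{sign}\hat y_t]$. Moreover, the conditional mean of $y_t$ given $\mathbf x_t$, the past and the seed is $\pm\varepsilon$. Hence the sum in (7) is at most $\varepsilon$ times the expected number of rounds ever opened. Using (6),
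$$
\sum_t\mathbb E_\omega[y_t\operatorname{sign}\hat y_t]\le\varepsilon\left(\frac{8kQ}{n}+T\,\mathbb P_\omega[N>Q]\right)\le\varepsilon T\left(\frac1{4\sqrt{2k}}+\mathbb P_\omega[N>Q]\right).\tag{8}
$$

*Step 4: a second moment bound.* The likelihood ratio of $R_q$ under $\mathbb P_\omega$ and $\mathbb P_0$ is
$$Z_q(\omega)=\prod_{s\text{ open in }R_q}\bigl(1+\varepsilon\xi_s\chi_\omega(a_s)\bigr).$$
Let $\bar Z_q=\operatorname{avg}_\omega Z_q(\omega)$ and $V_q=\mathbb E_0\bar Z_q^2\ge1$. We claim that $V_Q\le2$.

Given the record and all indices, each newly opened round multiplies the conditional mean of $Z_q(\omega)^2$ by $1+\varepsilon^2$. Let $m_q\le4Q/n$ count the rounds opened by non-colliding queries. By (a), each query multiplies the mean of $Z_q(\omega)^2(1+\varepsilon^2)^{-m_q}$ by at most $1+6k\varepsilon^2/n$. Thus, for $q\le Q$,
$$
\mathbb E_0Z_q(\omega)^2\le\exp(10kQ\varepsilon^2/n)\le\exp(10\cdot2^{-18}kn).\tag{9}
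$$
If $k\le11$, the right side is below $2$, and Jensen's inequality proves the claim.

Now let $k\ge13$, so that $n\ge2^{12}$. Condition on $R_q$, and suppose the next query is on rounds $s,t$. The increment $\bar Z_{q+1}-\bar Z_q$ is the sum of those of the following terms whose rounds are all newly opened:
$$
\varepsilon\xi_s\operatorname{avg}_\omega Z_q(\omega)\chi_\omega(a_s),\qquad
\varepsilon\xi_t\operatorname{avg}_\omega Z_q(\omega)\chi_\omega(a_t),\qquad
\varepsilon^2\xi_s\xi_t\operatorname{avg}_\omega Z_q(\omega)\chi_\omega(a_s)\chi_\omega(a_t).
$$
Given all indices, the terms present are centered and orthogonal.

Put $\rho_h=\frac1n\sum_{u=1}^n\omega_{h,u}\omega'_{h,u}$. For any function $F$ with $|F|=Z_q$ and a uniform $a\in[n]^k$,
$$
\mathbb E_a\left(\operatorname{avg}_\omega F(\omega)\chi_\omega(a)\right)^2=\operatorname{avg}_{\omega,\omega'}F(\omega)F(\omega')\prod_h\rho_h\le\operatorname{avg}_{\omega,\omega'}Z_q(\omega)Z_q(\omega')\prod_h|\rho_h|=:W_q.
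$$
To bound the variance, keep every term whose rounds are currently closed, whether or not the query opens them. Apply (b) to each, conditioning also on $a_t$ for the third term. This yields
$$V_{q+1}\le V_q+3\varepsilon^22^k\,\mathbb E_0W_q.\tag{10}$$

For fixed $\omega$ and uniform $\omega'$, the variables $\sqrt n\rho_h$ are independent and $1$-subgaussian, so $\mathbb E\exp(n\rho_h^2/4)\le\sqrt2$. By the AM–GM inequality, $\prod_h|\rho_h|>8^{-k}$ implies $\sum_h\rho_h^2>k/64$. This event therefore has probability at most $2^{k/2}\mathrm e^{-kn/256}$. On it we use $2Z_q(\omega)Z_q(\omega')\le Z_q(\omega)^2+Z_q(\omega')^2$ and (9). The result is
$$
\mathbb E_0W_q\le8^{-k}V_q+2^{k/2}\mathrm e^{-kn/512}\le8^{-k}(V_q+1)\le2\cdot8^{-k}V_q.
$$
Now (10) gives $V_Q\le\exp(6Q\varepsilon^24^{-k})\le2$, as claimed.

*Step 5: conclusion.* By the Cauchy–Schwarz inequality,
$$\operatorname{avg}_\omega\mathbb P_\omega[N>Q]\le\sqrt{V_Q\,\mathbb P_0[N>Q]}\le\frac1{4\sqrt{2k}}.$$
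Combining this with (7) and (8), some $\omega$ satisfies
$$
\mathbb E_\omega[\mathrm{Reg}]\ge\frac{\varepsilon T}{4\sqrt{2k}}=\frac1{4\sqrt{2k}}\min\left\{T,\;\frac n{2^{12}}\sqrt{\frac{KT}{kB}}\right\}.
$$
Since $n\ge U^2/(36k^2)$, this proves (ii). □

### Proof of Theorem 4

We first show that the landmarks serve all competitors at once.

**Lemma 2** *Fix a level $j$ and a step $\lambda\ge\alpha$. To each $f\in\mathbb H$ one can assign in hindsight a level-$j$ code $h$, for the kernel of $f$, of step $\lambda$ and length at most $\lfloor U^2/\lambda^2\rfloor$, so that*
$$
\mathbb E\sup_{f\in\mathbb H}\#\{t:|h_t(\mathbf x_t)-f(\mathbf x_t)|\ge\lambda+2\alpha\}\le\frac{11\Lambda T}{2^j}.
$$

*Proof* Let $\rho=2^j/(2T)$. Let $\mathcal U$ be the set of all choices of a kernel and a code of step $\alpha$ and length at most $H$, with arbitrary times in $[T]$. This set is fixed in advance, and $\ln|\mathcal U|\le\Lambda$.

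For each $u\in\mathcal U$, build a code $h^u$ of step $\lambda$ for the same kernel as follows. Call round $t$ an *alarm* if it is not a time of $u$ and
$$|u_t(\mathbf x_t)-h^u_t(\mathbf x_t)|\ge\lambda+\alpha.$$
Whenever level $j$ samples an alarm $t$, add the pair $(t,\operatorname{sign}(u_t(\mathbf x_t)-h^u_t(\mathbf x_t)))$ to $h^u$. Let $N_u$ count the alarms and $S_u$ the sampled alarms.

Whether $t$ is an alarm is known before its coin is tossed. Since $\mathrm e^{\rho/2}(1-\rho+\rho/\mathrm e)\le1$, successive conditioning gives $\mathbb E\exp(\rho N_u/2-S_u)\le1$. Hence
$$Z:=\max_{u\in\mathcal U}(\rho N_u/2-S_u)\quad\text{satisfies}\quad\mathbb EZ\le\ln|\mathcal U|\le\Lambda.$$

Given $f$, let $u\in\mathcal U$ be its greedy code of step $\alpha$. Outside the times of $u$ we have $|u_t(\mathbf x_t)-f(\mathbf x_t)|<\alpha$. Every pair of $h^u$ therefore satisfies the hypothesis of Lemma 1 for $f$. So $S_u\le\lfloor U^2/\lambda^2\rfloor\le H$, and $N_u\le2(H+Z)/\rho$. In a round that is neither an alarm nor a time of $u$, we have $|h^u_t(\mathbf x_t)-f(\mathbf x_t)|<\lambda+2\alpha$.

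If level $j$ samples at most $2^j$ rounds, then $h^u$ is a level-$j$ code, and we assign it to $f$. Otherwise we assign the empty code. By Chebyshev's inequality, the second case has probability at most $2/2^j$. Since $1\le H\le\Lambda$ and $2^j\le T$, the expectation in the lemma is at most
$$H+\frac{2(H+\Lambda)}\rho+\frac{2T}{2^j}\le\frac{11\Lambda T}{2^j}.\qquad\square$$

To define $e_f$, take the kernel of $f$. Obtain each $w_j$ from Lemma 2 with $\lambda=\alpha$, and obtain $v$ from the lemma at level $J$ with $\lambda=\beta$. In round $t$, call $w_j$ *accurate* if its distance from $f(\mathbf x_t)$ is less than $3\alpha$. Call $v$ accurate if its distance is less than $\beta+2\alpha$.

Induction on (2) gives $|z_{j,t}-w_{j,t}(\mathbf x_t)|\le6j\alpha$ in every round. If $w_J$ and $v$ are accurate, it follows that
$$|z_{J,t}-f(\mathbf x_t)|<(6L-3)\alpha,\qquad|v_t(\mathbf x_t)-z_{J,t}|<\beta+6L\alpha=r.$$
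Since $r+6L\alpha=1$, in such a round
$$s_{J,t}=\ell^r(z_{J,t},y_t)\le\ell^1(f(\mathbf x_t),y_t).\tag{11}$$
Lemma 2 bounds the number of other rounds, which proves the first inequality.

If $j\ge1$ and both $w_{j-1}$ and $w_j$ are accurate, then $z_{j,t}=z_{j-1,t}$. For $j<J$ this gives $\Delta_{j,t}=0$. For $j=J$ the same follows from (11), provided that $v$ is also accurate. By Lemma 2, the expected supremum of the number of exceptional rounds is at most $11\Lambda T(2+1+1)2^{-j}$. The bound $T$ always holds, and it covers $j=0$. □

### Proof of Theorem 5

Since $\theta_j\le1$, we have $|c_{j,t}|\le2|\Delta_{j,t}|$ and $|g_t|\le2L$ coordinatewise. At level $j$, at most $3n_j$ rounds lie outside the audited blocks.

*Step 1: the charges dominate the learner's loss.* In one round, each weight changes by a factor between $\mathrm e^{-4L\eta}$ and $\mathrm e^{4L\eta}$. Fix an audited block $I$ of level $j$, and let $\mathbf q$ be the distribution used in its last round. Every $t\in I\cup I^{++}$ is within $2n_j$ rounds of that round. Since $8L\eta n_j=\theta_j/6\le1$,
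$$|p_t(e)-q(e)|\le(\mathrm e^{8L\eta n_j}-1)\,q(e)\le\frac{\theta_j}3q(e).\tag{12}$$
Consequently, for every outcome,
$$
\sum_{t\in I^{++}}\langle\mathbf p_t,c_{j,\tau_I}\rangle\ge n_j\left\langle\mathbf q,\;c_{j,\tau_I}-\tfrac{\theta_j}3|c_{j,\tau_I}|\right\rangle\ge n_j\left\langle\mathbf q,\;\Delta_{j,\tau_I}+\tfrac{\theta_j}3|\Delta_{j,\tau_I}|\right\rangle.
$$
When $\tau_I$ is drawn, $\mathbf q$ and the vectors $\Delta_{j,t}$ for $t\in I$ are already determined. The conditional mean of the right side is therefore
$$\sum_{t\in I}\left\langle\mathbf q,\;\Delta_{j,t}+\tfrac{\theta_j}3|\Delta_{j,t}|\right\rangle\ge\sum_{t\in I}\langle\mathbf p_t,\Delta_{j,t}\rangle,$$
where the inequality is (12) again.

Given the past, the expert drawn in round $t$ is independent of $(\mathbf x_t,y_t)$. So $\mathbb E\,\ell(\hat y_t,y_t)\le\mathbb E\sum_j\langle\mathbf p_t,\Delta_{j,t}\rangle$. Summing over levels and blocks gives
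$$\mathbb E\sum_t\ell(\hat y_t,y_t)\le\mathbb E\sum_t\langle\mathbf p_t,g_t\rangle+3\sum_jn_j.\tag{13}$$

*Step 2: exponential weights.* We have $|\eta g_t|\le1$, and $\mathrm e^x\le1+x+x^2$ for $|x|\le1$. Hence
$$\ln\langle\mathbf p_t,\mathrm e^{-\eta g_t}\rangle\le-\eta\langle\mathbf p_t,g_t\rangle+4\eta^2L^2.$$
For every expert $e$, the left sides sum to at least $-\ln|\mathcal E|-\eta\sum_tg_t(e)$. Thus, for every outcome and every $e$,
$$\sum_t\langle\mathbf p_t,g_t\rangle\le\sum_tg_t(e)+\frac{\ln|\mathcal E|}\eta+4\eta L^2T.\tag{14}$$

*Step 3: no expert is greatly overcharged.* For an audited block $I$ of level $j$, put
$$X_I(e)=n_jc_{j,\tau_I}(e),\qquad Y_I(e)=\sum_{t\in I}\bigl(\Delta_{j,t}(e)+2\theta_j|\Delta_{j,t}(e)|\bigr).$$
Summing over the audited blocks of all levels, we have
$$\sum_tg_t(e)=\sum_IX_I(e),\qquad\sum_IY_I(e)\le C(e)+3\sum_jn_j.\tag{15}$$

Condition on everything before the draw of $\tau_I$. Then $Y_I(e)$ is determined. The mean of $X_I(e)$ is $\sum_{t\in I}c_{j,t}(e)$, and its second moment is at most $4n_j\sum_{t\in I}|\Delta_{j,t}(e)|$. Also $|\eta X_I(e)|\le1$ and $4\eta n_j\le\theta_j$. The conditional mean of $\exp(\eta X_I(e))$ is therefore at most $\exp(\eta Y_I(e))$.

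Taking the draws in chronological order gives $\mathbb E\exp\bigl(\eta\sum_I(X_I(e)-Y_I(e))\bigr)\le1$ for each $e$. Hence
$$\mathbb E\max_e\sum_I\bigl(X_I(e)-Y_I(e)\bigr)\le\frac{\ln|\mathcal E|}\eta.\tag{16}$$

Combine (13)–(16), taking $e$ to be the minimizer of $C$. The theorem follows because $6\sum_jn_j\le6Ln_J\le1/\eta$. □

### Proof of Theorem 6

Write $R=\sqrt{\Lambda AT}$, so that $R\le\sqrt{\Lambda T}+\Lambda\sqrt{KT/b}$. It suffices to prove $\mathbb E[\mathrm{Reg}]=O(L^2R)$. We use the identities $\eta AT=R/L$ and $\Lambda/\eta=LR$.

If $96L^2\eta A>1$, then $T<96LR$ and there is nothing to prove. Otherwise, Theorems 4 and 5 give
$$
\mathbb E[\mathrm{Reg}]\le\frac{4L\Lambda+1}\eta+4\eta L^2T+2\sum_{j=0}^J\theta_j\min\left\{T,\frac{44\Lambda T}{2^j}\right\}+\frac{22\Lambda T}{2^J}.
$$
The first two terms are $O(L^2R)$.

For the third term, $n_j\le L(1+2^{j+1}K/b)$ implies
$$\theta_j\min\left\{T,\frac{44\Lambda T}{2^j}\right\}\le48L^2\eta T\left(1+\frac{88\Lambda K}b\right)=O(LR).$$
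There are at most $L$ levels, so this term is also $O(L^2R)$.

For the last term, the maximality of $J$ leaves two cases.

- If $2^{J+1}>T$, then $\Lambda T/2^J\le2\Lambda\le2R$. Here we use that $96L^2\eta A\le1$ implies $\Lambda\le T$.
- If $\theta_{J+1}>1$, then $48L^2\eta(1+2^{J+2}K/b)>1$. Since $48L^2\eta\le1/2$, we get $2^{-J}\le384L^2\eta K/b$. Hence $\Lambda T/2^J\le384LR$.

This proves (4).

If $B\ge2U^2$, choose $\beta=5/6$. Then $b\ge B/4$ and $\Lambda=O(\ln K+U^2L^3)$, so (4) is $\tilde O(U\sqrt T+U^2\sqrt{KT/B})$.

If $U^2<B<2U^2$, choose $\beta\in[1/2,1)$ with $\beta>U/\sqrt{D+1}$. This choice depends only on $U$, and $b\ge1\ge B/(2U^2)$. The same bound follows with constants depending on $U$.

The regret never exceeds $T$, and Theorem 3(ii) supplies the matching lower bound. □
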